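\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\calA{{\mathcal A}}
\def\calB{{\mathcal B}}
\def\calI{{\mathcal I}}
\def\RR{{\mathbb R}}

\title[Pad\'e time stepping for fractional powers]
{A Short Error Analysis of Pad\'e Time Stepping for Fractional Powers
of Elliptic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\calA_h$ be a symmetric positive definite operator on a finite
dimensional space and let $0<\alpha<1$. Duan, Lazarov and Pasciak computed
$\calA_h^{-\alpha}v$ by time stepping with the $(m,m)$ Pad\'e approximant of
$(1+x)^{-\alpha}$, using a positive shift below the spectrum. They proved
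convergence of order $2m$ on geometrically refined meshes adapted to the
largest eigenvalue. On uniform meshes they proved order $\alpha+\gamma$ in
terms of $\|\calA_h^\gamma v\|$, for $0\le\gamma\le 2m-\alpha$. We give a short
proof of both theorems, with explicit constants. The logarithm of the ratio
between the computed and the exact value is additive over the time steps, and a
degree count determines its derivative on each step. The resulting inequality
holds on every mesh and yields both estimates. Only linear algebra and
elementary calculus are used.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}
A finite element or finite difference discretization of a spectral fractional
diffusion problem leads to the task of computing
\[
u_h=\calA_h^{-\alpha}v,\qquad v\in V_h,\quad 0<\alpha<1,
\]
where $\calA_h$ is a discrete elliptic operator; see, e.g., \cite{BP}. For our
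purposes, $V_h$ may be any real inner product space of finite dimension $M$,
with norm $\|\cdot\|$, and $\calA_h$ any symmetric operator on $V_h$ with
eigenvalues $0<\lambda_1\le\cdots\le\lambda_M$. For $s\in\RR$ we write
$\|v\|_{s,h}=\|\calA_h^{s/2}v\|$, so that $\|\cdot\|_{0,h}=\|\cdot\|$. As
$\lambda_M$ grows under spatial refinement, the constants in the error estimates
should not depend on it.

\subsection{The method and its earlier analysis}
Fix $\delta\in(0,\lambda_1)$ and put $\calB=\calA_h-\delta\calI$. Vabishchevich
\cite{Vab} proposed to reach $u_h$ by following the path
$(\delta\calI+t\calB)^{-\alpha}v$ from $t=0$ to $t=1$. Duan, Lazarov and
Pasciak \cite{DLP} do this on a mesh $0=t_0<t_1<\cdots<t_K=1$, with steps
$k_l=t_l-t_{l-1}$, by the recurrence
\begin{equation}\label{scheme}
U_0=\delta^{-\alpha}v,\qquad
U_l=r_m\big(k_l\calB(\delta\calI+t_{l-1}\calB)^{-1}\big)U_{l-1},
\quad l=1,\ldots,K.
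\end{equation}
Here $m\ge1$, and $r_m=P_m/Q_m$ is the diagonal Pad\'e approximant: $P_m$ and
$Q_m$ are polynomials of degree at most $m$ with $Q_m(0)=1$ and
\begin{equation}\label{pade}
r_m(x)=(1+x)^{-\alpha}+O(x^{2m+1})\qquad\hbox{as }x\to0.
\end{equation}

The main result of \cite{DLP}, Theorem 3.3 there, concerns a dyadic mesh whose
first interval has length at most $1/\lambda_M$, with every interval cut into
$N$ equal steps. It bounds the error by $\widetilde c N^{-2m}\|v\|$, where
$\widetilde c$ depends only on $\delta$, $m$ and $\alpha$. Its companion,
Theorem 3.5, treats uniform meshes. The proofs start from hypergeometric
formulas for $P_m$ and $Q_m$ \cite{Baker}, the location of the zeros of
orthogonal polynomials, and a remainder series of Kenney and Laub \cite{KL}.
The local errors are then propagated through the recurrence, and their sum is
compared with an integral. The uniform mesh needs a separate stability estimate
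for products of the factors $r_m$.

Later, Duan \cite{Duan} studied convergence with respect to $m$. He showed that
$r_m$ lies above $(1+x)^{-\alpha}$ for $x>0$, and he obtained an error of order
$32^{-m}$ on suitably graded meshes, with a constant that stays bounded for
$\alpha\in(0,1)$. That analysis also propagates local errors. It relies on
Jacobi polynomials, Markov's theorem on the monotonicity of their zeros,
Stirling's formula and bounds for the zeros of Legendre polynomials.

\subsection{Our contributions}
We prove both theorems of \cite{DLP} directly from the definition \eqref{pade},
with no appeal to the results just listed. On the geometrically refined mesh we
obtain
\[
\|\calA_h^{-\alpha}v-U_K\|\le
\delta^{-\alpha}\big(1+N\min\{1,\delta\}\big)^{-2m}\|v\|,
\]
and on the uniform mesh with $N$ steps,
\[
\|\calA_h^{-\alpha}v-U_N\|\le 2(\delta N)^{-\alpha-\gamma}\|\calA_h^\gamma v\|,
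\qquad 0\le\gamma\le 2m-\alpha.
\]
The simplification comes from estimating the logarithm of the ratio of the
computed value to the exact one. These logarithms add from step to step, so
there is no error recursion and no stability estimate to prove. On each step the
logarithm is the integral of a rational function with an explicit numerator.
After an elementary bound on the integrand, the steps join into one integral.

The ingredients are classical. Existence, uniqueness and explicit coefficients
for Pad\'e approximants of binomial functions are collected in
\cite[Theorems 1 and 5]{BMO}. Our Proposition~\ref{p:positive} is a special
case, and its sign pattern is an instance of Laguerre's extension of Descartes'
rule of signs \cite{Lag83}. The degree count in Proposition~\ref{p:log} is the
standard device for functions that satisfy a first order linear differential
equation, and it also goes back to Laguerre \cite{Lag80}. We claim no novelty for
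the identity \eqref{identity} that it produces. A similar count, applied to
$r_m-r_{m+1}$, appears in \cite{Duan}, and related positivity properties of
these approximants are studied in \cite{GKLZ}. Measuring a Pad\'e error through
a logarithm is familiar from the backward error analysis of the matrix
exponential \cite{MVL}. What we add is the use of these ideas to analyze
\eqref{scheme}.

\section{Pad\'e approximations}

It is convenient to work with the variable $y=1+x$. We write
\[
P(y)=P_m(y-1)=\sum_{j=0}^m p_jy^j,\qquad
Q(y)=Q_m(y-1)=\sum_{j=0}^m q_jy^j,\qquad R=P/Q.
\]
The conditions defining $r_m$ are then equivalent to $Q(1)=1$ together with
\begin{equation}\label{contact}
Q(y)-y^\alpha P(y)=O\big((y-1)^{2m+1}\big)\qquad\hbox{as }y\to1.
\end{equation}

\begin{proposition}\label{p:positive}
Let $0<\alpha<1$ and $m\ge1$. Exactly one pair of polynomials $P,Q$ of degree
at most $m$ satisfies \eqref{contact} and $Q(1)=1$. All of the coefficients
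$p_0,\ldots,p_m,q_0,\ldots,q_m$ are positive.
\end{proposition}

\begin{proof}
Write $Q(y)-y^\alpha P(y)=\sum_{i=0}^{2m+1}c_iy^{\nu_i}$, where
$c_{2j}=q_j$, $c_{2j+1}=-p_j$, and the exponents $\nu_0<\cdots<\nu_{2m+1}$ are
\[
0<\alpha<1<1+\alpha<\cdots<m<m+\alpha .
\]
Setting $y=e^\tau$ and differentiating at $\tau=0$, we see that \eqref{contact}
means
\[
\sum_{i=0}^{2m+1}c_i\nu_i^n=0,\qquad n=0,\ldots,2m.
\]
These $2m+1$ equations in $2m+2$ unknowns have a nonzero solution. Every
solution satisfies $\sum_i c_i\phi(\nu_i)=0$ for all polynomials $\phi$ of
degree at most $2m$. For $0\le i\le 2m$, the choice
$\phi(\nu)=\prod_{n\ne i,i+1}(\nu-\nu_n)$ gives
\[
c_i\phi(\nu_i)+c_{i+1}\phi(\nu_{i+1})=0.
\]
Since $\phi$ has no zero in $[\nu_i,\nu_{i+1}]$, this makes $c_{i+1}$ a fixed
negative multiple of $c_i$. Hence the solution is unique up to a factor, and in
a nonzero solution the $p_j$ and $q_j$ are all nonzero and of one sign. The
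condition $Q(1)=1$ fixes the factor and makes that sign positive.
\end{proof}

In particular, $R(y)>0$ for $y>0$, and we may measure the error of one step by
\[
G(y)=\log\big(y^\alpha R(y)\big).
\]

\begin{proposition}\label{p:log}
We have $G(1)=0$ and
\begin{equation}\label{key}
0\le G'(y)\le\frac{\alpha}{y}\Big(1-\frac1y\Big)^{2m}
\qquad\hbox{for all }y\ge1.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{contact}, the function $G$, which is analytic near $y=1$, vanishes
there to order at least $2m+1$. Therefore
\[
yPQ\,G'=\alpha PQ+y(P'Q-PQ')
\]
vanishes at $y=1$ to order at least $2m$. The right hand side is a polynomial of
degree at most $2m$, whose coefficient of $y^{2m}$ is $(\alpha+m-m)p_mq_m$. It
must equal $\alpha p_mq_m(y-1)^{2m}$, that is,
\begin{equation}\label{identity}
G'(y)=\frac{\alpha}{y}\cdot\frac{p_mq_m(y-1)^{2m}}{P(y)Q(y)}.
\end{equation}
Proposition~\ref{p:positive} gives $P(y)Q(y)\ge p_mq_my^{2m}>0$ for $y\ge 1$,
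and \eqref{key} follows.
\end{proof}

\section{The time stepping schemes and their analysis}

Consider first an arbitrary mesh. For $\lambda\ge\delta$, set
$z_l=\delta+t_l(\lambda-\delta)$, so that $z_0=\delta$, $z_K=\lambda$ and
\[
1+\frac{k_l(\lambda-\delta)}{\delta+t_{l-1}(\lambda-\delta)}
=\frac{z_l}{z_{l-1}}.
\]
The scheme \eqref{scheme} thus produces $U_K=\mu(\calA_h)v$, where
\[
\mu(\lambda)=\delta^{-\alpha}\prod_{l=1}^K R(z_l/z_{l-1}).
\]
The ratios $z_l/z_{l-1}$ have product $\lambda/\delta$, whence
$\log(\lambda^\alpha\mu(\lambda))=\sum_{l}G(z_l/z_{l-1})$. Integrating
\eqref{key} from $1$ to $z_l/z_{l-1}$ and substituting $y=z/z_{l-1}$, we arrive
at
\begin{equation}\label{master}
0\le\log\big(\lambda^\alpha\mu(\lambda)\big)\le
\alpha\sum_{l=1}^K\int_{z_{l-1}}^{z_l}
\Big(\frac{z-z_{l-1}}{z}\Big)^{2m}\,\frac{dz}{z}.
\end{equation}
Both theorems follow by bounding the relative increment $(z-z_{l-1})/z$.

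Scalar bounds carry over to $V_h$ by expansion in orthonormal eigenvectors: if
$|\mu(\lambda)-\lambda^{-\alpha}|\le C\lambda^\gamma$ at every eigenvalue of
$\calA_h$, then
\begin{equation}\label{parseval}
\|\calA_h^{-\alpha}v-U_K\|_{s,h}\le C\|\calA_h^\gamma v\|_{s,h}
\qquad\hbox{for all }v\in V_h,\ s\in\RR.
\end{equation}

\subsection{Geometrically refined meshes}
Let $L\ge0$ be an integer with $2^L\ge\lambda_M$; the choice in \cite{DLP} is
$L=\lceil\log_2\lambda_M\rceil$. The mesh is obtained by cutting each of the
$L+1$ intervals
\[
[0,2^{-L}],\quad[2^{-L},2^{1-L}],\quad\ldots,\quad[1/2,1]
\]
into $N$ equal steps, so that $K=(L+1)N$.

\begin{theorem}\label{t:geometric}
Let $0<\alpha<1$, $0<\delta<\lambda_1$ and $m,N\ge1$. Put $d=\min\{1,\delta\}$
and $\varepsilon=(1+dN)^{-2m}$. On the above mesh,
\begin{equation}\label{geo-scalar}
0\le\mu(\lambda)-\lambda^{-\alpha}\le
\varepsilon\,(\delta^{-\alpha}-\lambda^{-\alpha})
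\qquad\hbox{for all }\lambda\in[\delta,\lambda_M],
\end{equation}
and, for all $v\in V_h$ and $s\in\RR$,
\begin{equation}\label{geo-norm}
\|\calA_h^{-\alpha}v-U_K\|_{s,h}\le\varepsilon\,\delta^{-\alpha}\|v\|_{s,h}.
\end{equation}
\end{theorem}

\begin{proof}
For a step in $[0,2^{-L}]$, we have
\[
z_l-z_{l-1}=k_l(\lambda-\delta)\le\frac{2^{-L}\lambda_M}{N}\le\frac1N
\le\frac{z_{l-1}}{\delta N}.
\]
Every other step has $k_l\le t_{l-1}/N$, and so $z_l-z_{l-1}\le z_{l-1}/N$. In
both cases $(z-z_{l-1})/z\le(1+dN)^{-1}$ for $z\in[z_{l-1},z_l]$. Hence
\eqref{master} gives
\[
0\le\log\big(\lambda^\alpha\mu(\lambda)\big)\le
\alpha\varepsilon\int_\delta^\lambda\frac{dz}{z}
=\alpha\varepsilon\log(\lambda/\delta).
\]
We exponentiate and apply the weighted arithmetic--geometric mean inequality:
\[
\lambda^{-\alpha}\le\mu(\lambda)\le
(\lambda^{-\alpha})^{1-\varepsilon}(\delta^{-\alpha})^{\varepsilon}
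\le(1-\varepsilon)\lambda^{-\alpha}+\varepsilon\delta^{-\alpha}.
\]
This is \eqref{geo-scalar}, and \eqref{parseval} with $\gamma=0$ gives
\eqref{geo-norm}.
\end{proof}

\begin{remark}
Since $\varepsilon\le d^{-2m}N^{-2m}$, the theorem contains Theorem 3.3 and
Remark 3.1 of \cite{DLP}, with $\widetilde c=\delta^{-\alpha}d^{-2m}$. It also
shows exponential convergence in $m$ for each fixed $N$. For $N=1$ and
$\delta\ge1$ the rate is $4^{-m}$, which is weaker than the rate $32^{-m}$ of
\cite{Duan}.
\end{remark}

\subsection{Uniform meshes}
Now let $K=N$ and $t_l=l/N$.

\begin{theorem}\label{t:uniform}
Let $0<\alpha<1$, $0<\delta<\lambda_1$, $m,N\ge1$ and
$0\le\gamma\le 2m-\alpha$. On the uniform mesh,
\begin{equation}\label{uni-scalar}
0\le\mu(\lambda)-\lambda^{-\alpha}\le
2(\delta N)^{-\alpha-\gamma}\lambda^\gamma
\qquad\hbox{for all }\lambda\ge\delta,
\end{equation}
and, for all $v\in V_h$ and $s\in\RR$,
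\begin{equation}\label{uni-norm}
\|\calA_h^{-\alpha}v-U_N\|_{s,h}\le
2(\delta N)^{-\alpha-\gamma}\|\calA_h^\gamma v\|_{s,h}.
\end{equation}
\end{theorem}

\begin{proof}
Put $E=\log(\lambda^\alpha\mu(\lambda))$ and $a=\lambda/(\delta N)$. For
$z\in[z_{l-1},z_l]$ we have $(z-z_{l-1})/z\le\min\{1,\lambda/(Nz)\}$. Inserting
this in \eqref{master}, extending the integral to $[\delta,\infty)$ and
substituting $\sigma=\lambda/(Nz)$, we find
\[
0\le E\le\alpha\int_0^a\min\{1,\sigma\}^{2m}\,\frac{d\sigma}{\sigma}.
\]
If $a\le1$, then $E\le a^{2m}/2\le1/2$, and so
$e^E-1\le2E\le a^{2m}\le a^{\alpha+\gamma}$. If $a>1$, then
$E\le1/2+\alpha\log a$, and so $e^E\le2a^\alpha\le2a^{\alpha+\gamma}$. In both
cases
\[
0\le\mu(\lambda)-\lambda^{-\alpha}=\lambda^{-\alpha}(e^E-1)
\le2\lambda^{-\alpha}a^{\alpha+\gamma}.
\]
This is \eqref{uni-scalar}, and \eqref{parseval} gives \eqref{uni-norm}.
\end{proof}

\begin{remark}
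Estimate \eqref{uni-norm} is Theorem 3.5 of \cite{DLP}, over its whole range of
$\gamma$, with $\widetilde c=2\delta^{-\alpha-\gamma}$.
\end{remark}

\section{Conclusions}

For $0<\alpha<1$ and symmetric positive definite $\calA_h$, both time stepping
estimates of \cite{DLP} follow from the single inequality \eqref{master}. That
inequality needs two facts about the Pad\'e approximant: its order of contact,
which is its definition, and the positivity of its coefficients in powers of
$1+x$. The spatial discretization plays no part, so
Theorems~\ref{t:geometric} and~\ref{t:uniform} can be combined with finite
element error bounds, such as those of \cite{BP}, in the same way as in
\cite[Section 4]{DLP}.

\end{document}
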